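# Sharp Comparison of Averaged and Pointwise Continuity Conditions for Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** In their semi-local analysis of Newton's method, Argyros, Regmi, Shakhno and Yarmola use both a Lipschitz condition on the derivative and its average along segments. We ask how much weaker such an averaged condition is. Let $\psi$ be a modulus of continuity with $\psi(r)/r$ nonincreasing. For operators defined on a whole real Banach space, we find the largest modulus of continuity of the derivative that the averaged $\psi$-condition permits. It does not depend on the space, and it equals $\psi$ only if $\psi$ is linear. We solve the same problem for the still weaker bound on the Taylor remainder in Hilbert spaces, in $L^q$ spaces, and in all spaces that are not uniformly non-square. In particular, two bounds of Berger, Absil, Jungers and Nesterov, known to be sharp in the Lipschitz case, are sharp for every Hölder exponent. In the Hölder case the estimates also hold away from the boundary of a convex domain, and they yield a semi-local convergence theorem that needs no center condition.

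**Keywords:** Newton's method; Hölder condition; Taylor remainder; best constant; semi-local convergence

**MSC:** 65J15; 49M15; 46B20; 26D10

## 1. Introduction

Let $\mathcal U,\mathcal V$ be nonzero real Banach spaces, let $D\subseteq\mathcal U$ be open and convex, and let $\mathcal L:D\to\mathcal V$ be continuously Fréchet differentiable. Closed balls are written $B[x,r]$. A solution of $\mathcal L(x)=0$ is commonly approximated by Newton's method (NM),

$$x_0\in D,\qquad x_{n+1}=x_n-\mathcal L'(x_n)^{-1}\mathcal L(x_n). \tag{1}$$

Kantorovich's theorem [2] guarantees convergence in terms of a Lipschitz constant of $F'$, where $F=\mathcal L'(x_0)^{-1}\mathcal L$. There are versions for Hölder and more general moduli [3,4], and versions with smaller constants [1,5]. Argyros, Regmi, Shakhno and Yarmola [1] use a center-Lipschitz constant $M_0$, a Lipschitz constant $M$ on a restricted domain, and a constant $K$ for which the Lipschitz condition is imposed only after averaging along the segment (their condition (K8)). They observe that $K\le M$, and they propose extending the approach to Hölder and majorant conditions. This raises the question studied here: *exactly how much can averaging gain?*

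By a *majorant* we mean a continuous nondecreasing function $\psi\not\equiv0$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(r)/r$ nonincreasing. Every nonzero concave modulus of continuity qualifies, including $Kr^p$ with $0<p\le1$. Put

$$\Psi(r)=\int_0^r\psi(\sigma)\,d\sigma,\qquad R_F(x,y)=F(y)-F(x)-F'(x)(y-x).$$

For a continuously differentiable $F$, consider the following conditions, required for all distinct $x,y\in D$ with $r=\|y-x\|$:

**(H)** $\ \|F'(y)-F'(x)\|\le\psi(r)$;

**(A)** $\ \big\|\int_0^1\big(F'(x+\xi(y-x))-F'(x)\big)\,d\xi\big\|\le\Psi(r)/r$;

**(T)** $\ \|R_F(x,y)\|\le\Psi(r)$.

Clearly (H) $\Rightarrow$ (A) $\Rightarrow$ (T). For $\psi(r)=Kr$, condition (A) is (K8). Condition (T) tests the average only in the direction $y-x$, in the spirit of the directional conditions in [6]. It suffices for bounding the residuals of NM.

**Example 1.** The pairs $(x,y)$ and $(y,x)$ involve the same mean value of $F'$. Hence (A) implies $\|F'(y)-F'(x)\|\le2\Psi(r)/r$. For $\psi(r)=Kr$ this shows that the best constants $K$ and $M$ in [1] are always *equal*. For the Hölder exponent $p$ it gives $M\le2K/(1+p)$, with equality for every quadratic operator on a bounded domain, since $F'$ is then affine. For $p<1$ we shall see that this equality is a boundary effect.

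On the whole space, the three conditions are equivalent up to constant factors, by the converse Taylor theorem [7]. The closest earlier result is due to Berger, Absil, Jungers and Nesterov.

**Theorem 1** ([8])**.** *Let $\mathcal U$ be finite-dimensional, and let $F:\mathcal U\to\mathbb R$ satisfy (T) with $\psi(r)=Kr^p$. Then $F'$ is $p$-Hölder with constant $2^{1-p}(1+1/p)^pK$. For a Euclidean norm, it is $p$-Hölder with constant $2^{1-p}(1+p)^{-1/2}(1+1/p)^{p/2}K$.*

Sharpness is shown in [8] for $p=1$. In that case the problem concerns the polarization constant of quadratic forms. See [9] for its value in $L^q$ and [10] for its relation to the geometry of the space. For $p<1$, nonzero quadratic forms do not satisfy (T) on the whole space, and to our knowledge the best constants were not known.

Let $\omega_A(\delta)$ be the supremum of $\|F'(y)-F'(x)\|$ over $\|y-x\|=\delta$ and all $F:\mathcal U\to\mathcal V$ that satisfy (A) on $\mathcal U$. Define $\omega_T(\delta)$ in the same way from (T). We prove that, for every majorant and in every space, $\omega_A$ is the function

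$$\Omega_A(2h)=\inf_{\tau\ge h}\frac{\Psi(\tau+h)+\Psi(\tau-h)}{\tau}. \tag{2}$$

The function $\omega_T$ depends on the space. Define norms on $\mathbb R^2$ by

$$N_q(a,b)=\begin{cases}\Big(\big|\tfrac{a+b}2\big|^q+\big|\tfrac{a-b}2\big|^q\Big)^{1/q},&1\le q\le2,\\[6pt] \Big(\tfrac{|a|^q+|b|^q}{2}\Big)^{1/q},&2\le q<\infty.\end{cases}$$

Each is isometric to the $\ell^q$ norm, is invariant under sign changes and under exchange of $a$ and $b$, and has $N_q(1,1)=1$. Also $N_1(a,b)=\max\{|a|,|b|\}$. Put

$$\Omega_q(2h)=\inf_{\tau\ge h}\frac{2\Psi\big(N_q(\tau+h,\tau-h)\big)}{\tau}. \tag{3}$$

In dimension at least two, we prove that $\omega_T=\Omega_2$ in Hilbert spaces and $\omega_T=\Omega_q$ in $L^q$. For the maximum norm and in every nonreflexive space, $\omega_T=\Omega_1$. The upper bounds come from a short argument of the kind used in [8]. The main work is to construct extremal operators.

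Section 2 contains the auxiliary estimates, and Section 3 proves these formulas. They are applied to NM in Section 4. Examples and conclusions follow in Sections 5 and 6.

## 2. Majorizations

Fix a majorant $\psi$ and a number $h>0$. The definition of a majorant gives the following facts:

- $\psi$ is subadditive and positive on $(0,\infty)$.
- $\Psi$ is convex and strictly increasing, and $\Psi(r)/r$ is nondecreasing.
- $\Psi(\sqrt r)$ is concave, and $\Psi(r)/r^2$ is nonincreasing.

**Lemma 1.** *Suppose $\|e\|=\|v\|=1$, $\tau\ge h$ and $B[m,\tau]\subset D$. Set $x=m-he$ and $y=m+he$.*

*(i) Condition (T) implies*

$$\tau\|(F'(y)-F'(x))v\|\le\Psi(\|he+\tau v\|)+\Psi(\|he-\tau v\|)\le2\Psi\big(N_q(\tau+h,\tau-h)\big). \tag{4}$$

*Here one may take $q=1$ in any space, $q=2$ in a Hilbert space, and the exponent $q$ in $L^q(\mu)$ for $1<q<\infty$.*

*(ii) Condition (A) implies $\tau\|F'(y)-F'(x)\|\le\Psi(\tau+h)+\Psi(\tau-h)$.*

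**Proof.** (i) With $z_\pm=m\pm\tau v$, the first inequality follows from the identity

$$2\tau(F'(y)-F'(x))v=R_F(x,z_+)-R_F(x,z_-)-R_F(y,z_+)+R_F(y,z_-).$$

Write $r_\pm=\|he\pm\tau v\|$. Since $\Psi(\sqrt r)$ is concave and increasing, it remains to show that the quadratic mean of $r_+$ and $r_-$ is at most $N_q(\tau+h,\tau-h)$. For $q=1$ this follows from the triangle inequality, and in a Hilbert space from the parallelogram law. In $L^q(\mu)$, the inequalities of Clarkson [11] and Hanner [12] state, respectively, that

$$r_+^{q'}+r_-^{q'}\le2(\tau^q+h^q)^{q'/q}\quad(1<q\le2),\qquad r_+^q+r_-^q\le(\tau+h)^q+(\tau-h)^q\quad(q\ge2),$$

where $q'=q/(q-1)$. Each gives the required bound for a power mean of order at least two, and hence for the quadratic mean.

(ii) Condition (A) implies that the operator-valued function $u\mapsto\int_0^uF'(m+\sigma e)\,d\sigma$ of one real variable satisfies (T). Apply the first inequality in (4) to this function. □

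All our extremal operators are built from one family of scalar functions. Let $d:[0,\infty)\to[0,1]$ be continuous, nondecreasing and subadditive, with $d(0)=0$. Let $g$ be the odd function with

$$g(u)=u/h\quad(0\le u\le h),\qquad g(u)=1-d(u-h)\quad(u\ge h),$$

and put

$$\varphi(u)=\int_0^ug(\sigma)\,d\sigma,\qquad P(r)=\int_0^r\big(1+g(\sigma-h)\big)\,d\sigma,\qquad Q(r)=\int_0^rd(\sigma)\,d\sigma.$$

The functions $P$ and $Q$ are nonnegative and nondecreasing on $[0,\infty)$. We have $P'(r)=r/h$ for $r\le2h$ and $P'(r)=2-d(r-2h)$ for $r\ge2h$. Therefore

$$P(\tau+h)+Q(\tau-h)=2\tau\qquad(\tau\ge h). \tag{5}$$

The next lemma says that the remainders of $\varphi$, of either sign, are largest at the base points $\pm h$.

**Lemma 2.** *For all real $u,u'$,*

$$-Q(|u'-u|)\le R_\varphi(u,u')\le P(|u'-u|).$$

**Proof.** Since $\varphi$ is even, we may assume $u'=u+r$ with $r\ge0$. Then

$$R_\varphi(u,u')=\int_0^r\big(g(u+\sigma)-g(u)\big)\,d\sigma.$$

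For the lower bound, we show that $g(u)-g(u+\sigma)\le d(\sigma)$. If $u\le0\le u+\sigma$, the left side is nonpositive. The case $u+\sigma\le0$ reduces to the case $u\ge0$ by oddness. So let $u\ge0$.

- If $u+\sigma\le h$, the left side is nonpositive.
- If $u\le h<u+\sigma$, it is at most $d(u+\sigma-h)\le d(\sigma)$.
- If $u>h$, it equals $d(u+\sigma-h)-d(u-h)\le d(\sigma)$.

For the upper bound, note that $g(b)-g(a)\le(b-a)/h$ whenever $a\le b$. If $|u|\le h$, this gives

$$g(u+\sigma)-g(\sigma-h)\le(u+h)/h=g(u)+1,$$

and integration yields $R_\varphi(u,u')\le P(r)$. If $u>h$, then $R_\varphi(u,u')\le0$.

Finally, let $u<-h$ and put $\bar u=hg(u)\in[-h,0]$. Then $g(\bar u)=g(u)$, and $g\le g(u)$ on $[u,\bar u]$. Thus $R_\varphi(u,u')\le0$ if $u'\le\bar u$. Otherwise,

$$R_\varphi(u,u')\le R_\varphi(\bar u,u')\le P(u'-\bar u)\le P(r).\qquad\square$$

We now make two choices of $d$. The first serves condition (A).

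**Lemma 3.** *Suppose $c>0$ and $2c\tau\le\Psi(\tau+h)+\Psi(\tau-h)$ for all $\tau\ge h$. Choose $d=\min\{\psi/c,1\}$. Then $cP\le\Psi$ and $cQ\le\Psi$.*

**Proof.** This $d$ has the required properties, and $cd\le\psi$ gives $cQ\le\Psi$. Let $b=\sup\{r:\psi(r)\le c\}\in(0,\infty]$.

For $0\le\tau-h\le b$ we have $cQ(\tau-h)=\Psi(\tau-h)$. By (5),

$$cP(\tau+h)=2c\tau-\Psi(\tau-h)\le\Psi(\tau+h).$$

For $r>b+2h$ we have $cP'(r)=c\le\psi(r)$, so the inequality persists. For $r\le2h$,

$$cP(r)=\Big(\frac r{2h}\Big)^2cP(2h)\le\Big(\frac r{2h}\Big)^2\Psi(2h)\le\Psi(r).\qquad\square$$

The second choice serves condition (T). For $\kappa>0$ and $0\le\gamma\le1$, let

$$E(a,b)=\kappa\sqrt{a^2+\gamma b^2}.$$

**Lemma 4.** *Suppose $W>0$ and*

$$W\tau\le2\Psi\big(E(\tau+h,\tau-h)\big)\qquad\text{for all }\tau\ge h. \tag{6}$$

*Choose $d(r)=\dfrac{2\gamma r}{(1+\gamma)r+2h}$. Then*

$$\frac W4\big(P(a)+Q(b)\big)\le\Psi(E(a,b))\qquad\text{for all }a,b\ge0.$$

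**Proof.** The function $d$ is concave and nondecreasing, with $d(0)=0$ and $d\le1$, so it has the required properties. Both $P'(r)/r$ and $Q'(r)/r$ are nonincreasing. Hence $P(\sqrt r)$ and $Q(\sqrt r)$ are concave.

Fix $\tau\ge h$ and put $a_0=\tau+h$, $b_0=\tau-h$ and $\lambda=1/(a_0+\gamma b_0)$. The choice of $d$ gives

$$Q'(b_0)=2\gamma\lambda b_0,\qquad P'(a_0)=2-Q'(b_0)=2\lambda a_0.$$

So the two concave functions have slopes $\lambda$ at $a_0^2$ and $\gamma\lambda$ at $b_0^2$. For $b_0=0$ the latter is the right derivative, because $d'(0)=\gamma/h$. Adding the tangent line inequalities and using (5), we obtain

$$P(a)+Q(b)\le2\tau+\lambda\big(a^2+\gamma b^2-a_0^2-\gamma b_0^2\big). \tag{7}$$

If $a^2+\gamma b^2\ge4h^2$, choose $\tau$ so that the bracket in (7) vanishes. The assertion then follows from (6). Otherwise take $\tau=h$. Then (7) and (6) give

$$\frac W4\big(P(a)+Q(b)\big)\le\frac{Wh}2\cdot\frac{a^2+\gamma b^2}{4h^2}\le\Psi(2\kappa h)\,\frac{E(a,b)^2}{(2\kappa h)^2}\le\Psi(E(a,b)).\qquad\square$$

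It remains to fit a seminorm $E$ under $N_q$ without lowering the infimum in (3).

**Lemma 5.** *Let $1\le q<\infty$ and $W=\Omega_q(2h)$. There are $\kappa>0$ and $\gamma\in[0,1]$ such that $E\le N_q$ on $\mathbb R^2$ and (6) holds.*

**Proof.** For $q=1$, take $\kappa=1$ and $\gamma=0$. Let $q>1$, and put $n(\tau)=N_q(\tau+h,\tau-h)$ and $S=\sup\psi$.

We first show that the infimum in (3) is attained. As $\tau\to\infty$ we have $n(\tau)=\tau+o(1)$, so the quotient in (3) tends to $2S$. If $S$ is finite, then $Sr-\Psi(r)$ is positive and nondecreasing for $r>0$, so the quotient is less than $2S$ for large $\tau$. Whether or not $S$ is finite, there is therefore a minimizer $\tau_0\ge h$. Put $z_0=(\tau_0-h)/(\tau_0+h)\in[0,1)$.

Let $\nu(z)=N_q(1,z)$. Differentiation gives

$$\frac{\nu'(z)}{\nu(z)}=\frac{\Gamma(z)z}{1+\Gamma(z)z^2}\qquad(0\le z<1), \tag{8}$$

where $\Gamma(z)=z^{q-2}$ for $q\ge2$, and

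$$\Gamma(\tanh\theta)=\frac{\tanh k\theta}{\tanh\theta},\qquad\Gamma(0)=k=q-1,\qquad\text{for }1<q<2.$$

In both cases $\Gamma$ is nondecreasing, with values in $[0,1]$. In the second case this holds because the logarithmic derivative in $\theta$ is $2k/\sinh 2k\theta-2/\sinh2\theta$, and $\sinh2k\theta\le k\sinh2\theta$.

Choose $\gamma=\Gamma(z_0)$. By (8), the function $\nu(z)/\sqrt{1+\gamma z^2}$ is nonincreasing on $[0,z_0]$, is nondecreasing on $[z_0,1]$, and has derivative zero at $z_0$. Let $\kappa$ be its value at $z_0$. Then $E(a,b)\le N_q(a,b)$ for $|b|\le|a|$. For $|a|<|b|$ we have $E(a,b)\le E(b,a)\le N_q(a,b)$, because $\gamma\le1$.

The functions

$$J(\tau)=2\Psi(n(\tau))-W\tau,\qquad\tilde J(\tau)=2\Psi\big(E(\tau+h,\tau-h)\big)-W\tau$$

have the same value and the same right derivative at $\tau_0$. Since $J\ge0=J(\tau_0)$ on $[h,\infty)$, this derivative is zero if $\tau_0>h$ and nonnegative if $\tau_0=h$. The function $\tilde J$ is convex, so $\tilde J\ge0$ on $[h,\infty)$. This is (6). □

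## 3. Comparison of the Conditions

Throughout this section, $w$ is a fixed unit vector of $\mathcal V$ and $\delta=2h$.

**Theorem 2.** *For every majorant and every space $\mathcal U$, we have $\omega_A=\Omega_A$. Moreover, $\omega_A(\delta)\ge\psi(\delta)$, with equality if and only if $\psi$ is linear on $[0,\delta]$.*

**Proof.** We have $\Psi(2h)\ge h\psi(2h)$, with equality exactly when $\psi$ is linear on $[0,2h]$. Hence

$$\Psi(\tau+h)\ge\Psi(2h)+(\tau-h)\psi(2h)\ge\tau\psi(2h),$$

and $\Omega_A(\delta)\ge\psi(\delta)>0$. In the linear case, $\tau=h$ gives equality. Otherwise the quotient in (2) exceeds $\psi(\delta)$ for every $\tau$ and tends to $2\sup\psi$ at infinity, so its infimum exceeds $\psi(\delta)$.

Lemma 1(ii) gives $\omega_A\le\Omega_A$. For the converse, take $c=\Omega_A(\delta)/2$ in Lemma 3. By Lemma 2, $|R_{c\varphi}(u,u')|\le\Psi(|u'-u|)$. Choose a unit vector $e$ and a functional $\ell$ with $\|\ell\|=\ell(e)=1$, and put

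$$F(x)=c\,\varphi(\ell(x))\,w.$$

Let $\rho=|\ell(y-x)|\le r=\|y-x\|$. The left side of (A) vanishes if $\rho=0$. Otherwise it equals

$$\frac{|R_{c\varphi}(\ell(x),\ell(y))|}{\rho}\le\frac{\Psi(\rho)}\rho\le\frac{\Psi(r)}r.$$

So $F$ satisfies (A). Finally, $(F'(he)-F'(-he))e=\Omega_A(\delta)w$. □

In dimension one, (A) and (T) coincide, so Theorem 2 also gives $\omega_T$ there.

A space is *uniformly non-square* if there is $\eta>0$ such that $\min\{\|e+v\|,\|e-v\|\}\le2-\eta$ for all unit vectors $e,v$. James [13] proved that such spaces are reflexive. The spaces $L^1(\mu)$ and $L^\infty(\mu)$ of dimension at least two are not uniformly non-square, and neither is $C[0,1]$.

**Theorem 3.** *For every majorant, the following assertions hold.*

*(i) If $\mathcal U$ is a Hilbert space of dimension at least two, then $\omega_T=\Omega_2$.*

*(ii) If $\mathcal U=L^q(\mu)$ has dimension at least two and $1<q<\infty$, then $\omega_T=\Omega_q$.*

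*(iii) If $\mathcal U$ is not uniformly non-square, then $\omega_T=\Omega_1$.*

*(iv) If $\mathcal U$ is uniformly non-square and $\psi$ is unbounded, then $\omega_T(\delta)<\Omega_1(\delta)$ for every $\delta>0$.*

**Proof.** The upper bounds in (i)–(iii) follow from Lemma 1(i). For the lower bounds, let $W=\Omega_q(\delta)$, which is positive because $N_q(\tau+h,\tau-h)\ge\tau$. Take $E$ from Lemma 5 and the corresponding $\varphi$ from Lemma 4, and define

$$f(u_1,u_2)=\frac W4\big(\varphi(u_1)-\varphi(u_2)\big). \tag{9}$$

For $u,u'\in\mathbb R^2$, put $a=|u_1'-u_1|$ and $b=|u_2'-u_2|$. Lemma 2 gives

$$-\frac W4\big(P(b)+Q(a)\big)\le R_f(u,u')\le\frac W4\big(P(a)+Q(b)\big).$$

By Lemmas 4 and 5 and the symmetry of $N_q$, it follows that $|R_f(u,u')|\le\Psi(N_q(u'-u))$.

Consequently, $F(x)=f(\Pi x)\,w$ satisfies (T) for every linear map $\Pi:\mathcal U\to(\mathbb R^2,N_q)$ of norm at most one. If $\Pi e=(e_1,e_2)$ with $|e_1|,|e_2|\le1$ and $\Pi v=(v_1,v_2)$, then

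$$(F'(he)-F'(-he))v=\frac W2(e_1v_1-e_2v_2)\,w. \tag{10}$$

(i), (ii) The space has a projection of norm one onto a plane isometric to $(\mathbb R^2,N_q)$. In a Hilbert space, use an orthogonal projection. In $L^q(\mu)$, take disjointly supported unit vectors $f_1,f_2$ with norming functionals $\ell_1,\ell_2$. The projection $x\mapsto\ell_1(x)f_1+\ell_2(x)f_2$ has norm one by Hölder's inequality.

Let $\Pi$ be this projection followed by the isometry. Let $e,v$ be the unit vectors of the plane with $\Pi e=(1,1)$ and $\Pi v=(1,-1)$. Then the right side of (10) has norm $W$.

(iii) Given $0<\varepsilon<1$, choose unit vectors $e,v$ and functionals $\ell_1,\ell_2$ of norm one with $\ell_1(e+v)>2-\varepsilon$ and $\ell_2(e-v)>2-\varepsilon$. The four numbers $\ell_1(e),\ell_1(v),\ell_2(e),-\ell_2(v)$ lie in $(1-\varepsilon,1]$. The map $\Pi=(\ell_1,\ell_2)$ has norm at most one for $N_1$. By (10), $\omega_T(\delta)\ge(1-\varepsilon)^2W$. Now let $\varepsilon\to0$.

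(iv) Since $\psi$ is unbounded, the infimum defining $\Omega_1(\delta)$ is attained at some $\tau\ge h$. For unit vectors $e,v$, we have $\|he\pm\tau v\|\le h\|e\pm v\|+\tau-h$. So one of these two norms is at most $\tau+h-\eta h$, and (4) gives

$$\omega_T(\delta)\le\frac{\Psi(\tau+h)+\Psi(\tau+h-\eta h)}\tau<\Omega_1(\delta).\qquad\square$$

**Remark 1.** Function (9) modifies the form $u_1^2-u_2^2$, the classical example for $p=1$. In cases (i) and (iii), its shape does not depend on the majorant. With $h=1$ we have $\varphi(u)=u^2/2$ for $|u|\le1$. For $|u|\ge1$ we have $\varphi(u)=\frac12+\log|u|$ in case (i), and $\varphi(u)=|u|-\frac12$ in case (iii). The latter is Huber's function [14].

For $0<p\le1$, define

$$C_A=\frac{2^{-p}}{1+p}\min_{\tau\ge1}\frac{(\tau+1)^{1+p}+(\tau-1)^{1+p}}\tau,\qquad C_q=\frac{2^{1-p}}{1+p}\min_{\tau\ge1}\frac{N_q(\tau+1,\tau-1)^{1+p}}\tau. \tag{11}$$

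For $1\le q\le2$, the second minimum occurs at $\tau^q=1/p$, so that

$$C_q=\frac{2^{1-p}}{1+p}\left(\frac{(1+p)^{1+p}}{p^p}\right)^{1/q}.$$

Thus $C_1$ and $C_2$ are the two factors in Theorem 1. From now on, $C$ denotes $C_A$ under (A). Under (T) it denotes $C_q$, with $q$ as in Lemma 1.

**Corollary 1.** *Suppose $F$ satisfies (A) or (T) on $D$ with $\psi(r)=Kr^p$. Then*

$$\|F'(y)-F'(x)\|\le CK\|y-x\|^p\qquad\text{whenever}\qquad B\Big[\frac{x+y}2,\frac{\|y-x\|}{2p}\Big]\subset D. \tag{12}$$

*In the cases of Theorem 2 and Theorem 3(i)–(iii), the corresponding constant is best possible for every nonempty $D$. In particular, both bounds in Theorem 1 are sharp for every $p$, already in the plane.*

**Proof.** By scaling, $\Omega_A(\delta)=C_AK\delta^p$ and $\Omega_q(\delta)=C_qK\delta^p$.

Put $z=(\tau-1)/(\tau+1)$. Each quotient in (11) is the product of $(\tau+1)^{1+p}/\tau$ and a nondecreasing function of $\tau$, namely $1+z^{1+p}$ or $N_q(1,z)^{1+p}$. The first factor increases for $\tau\ge1/p$, so both minima are attained in $[1,1/p]$. Lemma 1 is therefore needed only with $\tau\le h/p$, which proves (12).

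The operators constructed above exist for every $h>0$. They can be translated and restricted to $D$, which proves sharpness. □

**Remark 2.** For $p=1$, subdividing the segment extends (12) to all $x,y\in D$. Then $C_A=1$, and $C_q=2^{|2-q|/q}$ is the known polarization constant.

For $p<1$, the restriction in (12) cannot simply be omitted. Under (A), the first quotient in (11) has negative derivative at $\tau=1$, so $C_A$ is smaller than the ratio $2/(1+p)$ attained in Example 1. Under (T), no constant works for all convex domains. Indeed, on the Euclidean rectangle $(-1,1)\times(-\varepsilon,\varepsilon)$, the function $f(u)=u_1u_2$ satisfies $|R_f|\le(2\varepsilon)^{1-p}r^{1+p}$, whereas $\|f'(y)-f'(x)\|=r$.

## 4. Semi-Local Convergence

In [1], the center condition is a separate hypothesis, used to invert $\mathcal L'(x)$ for $\|x-x_0\|<1/M_0$. Corollary 1 derives a center condition from (A) or (T). It leads to the sequence

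$$t_0=0,\qquad t_1=s,\qquad t_{n+2}=t_{n+1}+\frac{K(t_{n+1}-t_n)^{1+p}}{(1+p)(1-CKt_{n+1}^p)}. \tag{13}$$

For $p=1$ and $C=1$, this is Kantorovich's sequence. If

$$CKt_n^p<1\qquad\text{for all }n, \tag{14}$$

then $\{t_n\}$ increases to a finite limit $t^*$. The next proof is the usual majorization argument [1,2], with (12) in place of the center condition.

**Theorem 4.** *Suppose $\mathcal L'(x_0)$ is invertible, $\|\mathcal L'(x_0)^{-1}\mathcal L(x_0)\|\le s$ with $s>0$, and $F=\mathcal L'(x_0)^{-1}\mathcal L$ satisfies (A) or (T) on $D$ with $\psi(r)=Kr^p$. Suppose also that (14) holds and $B[x_0,\frac{1+p}{2p}t^*]\subset D$. Then NM is well defined and converges to a solution $x^*\in B[x_0,t^*]$, with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^*-x_n\|\le t^*-t_n.$$

*The order of convergence is at least $1+p$ if $CK(t^*)^p<1$. This inequality and (14) both hold, with $t^*\le(1+1/p)s$, provided that*

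$$Ks^p\le\frac1{1+C(1+1/p)^p}. \tag{15}$$

**Proof.** By (12), $\|F'(x)-I\|\le CK\|x-x_0\|^p$ on $B[x_0,t^*]$. If $\|x_n-x_0\|\le t_n$, the Banach lemma therefore gives

$$\|F'(x_n)^{-1}\|\le(1-CKt_n^p)^{-1}.$$

Also $F(x_{n+1})=R_F(x_n,x_{n+1})$, and (T) holds in both cases. Induction now gives $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. Hence $x_n$ converges to some $x^*$ with $\|x^*-x_n\|\le t^*-t_n$. Since $F(x_n)\to0$, we have $F(x^*)=0$. The assertion on the order follows from

$$x_{n+1}-x^*=F'(x_n)^{-1}R_F(x_n,x^*).$$

Assume (15), and suppose $t_{j+1}-t_j\le s(1+p)^{-j}$ for $j\le n$. Then $t_{n+1}\le(1+1/p)s$, so $1-CKt_{n+1}^p\ge Ks^p>0$. By (13), $t_{n+2}-t_{n+1}\le(t_{n+1}-t_n)/(1+p)$. This completes the induction, and in the limit $1-CK(t^*)^p\ge Ks^p$. □

**Proposition 1.** *In the cases of Theorem 2 and Theorem 3(i)–(iii), suppose $CKs^p>1$ for the corresponding constant $C$. Then there are $\mathcal L:\mathcal U\to\mathcal U$ and $x_0$ such that $\mathcal L'(x_0)=I$, $\|\mathcal L(x_0)\|=s$, the corresponding condition holds on $\mathcal U$ with $\psi(r)=Kr^p$, and $\mathcal L'(x_1)$ is singular.*

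**Proof.** Section 3 provides a real-valued function $f$ satisfying the condition, points $x_0,x_1$ at distance $s$, and a unit vector $v$ with $\lambda=(f'(x_1)-f'(x_0))v>1$. Put

$$\mathcal L(x)=x-x_1-\lambda^{-1}R_f(x_0,x)\,v.$$

Adding an affine map does not affect (A) or (T), so $\mathcal L$ satisfies the condition. We have $\mathcal L'(x_0)=I$ and $\mathcal L(x_0)=x_0-x_1$. Thus $x_1$ is the first Newton iterate, and $\mathcal L'(x_1)v=0$. □

In these cases, with $D=\mathcal U$, the number $(CK)^{-1/p}$ is therefore the exact radius of the largest open ball about $x_0$ on which $\mathcal L'$ must be invertible. Moreover, no criterion based only on $p$, $K$ and $s$ can allow $Ks^p>1/C$. Since $C\ge1$ and $(1+1/p)^p\le2$, criterion (15) is within a factor of three of this limit.

## 5. Numerical Experiments

**Example 2.** For $p=1/2$, the first minimum in (11) occurs at $\tau=2/\sqrt3$, and

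$$C_A=3^{1/4},\qquad C_2=2\cdot3^{-1/4},\qquad C_1=\sqrt6.$$

Further values are listed in Table 1.

**Table 1.** Largest ratio $M/K$ of the Hölder constant to the constant in (A) or (T), for $D=\mathcal U$.

| $p$ | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|
| (A), any space | 1.577 | 1.316 | 1.137 | 1 |
| (T), Hilbert space of dimension $\ge2$ | 1.839 | 1.520 | 1.235 | 1 |
| (T), $C[0,1]$ | 2.515 | 2.449 | 2.245 | 2 |

**Example 3.** The largest ratio occurs for a Hammerstein equation. On $C[0,1]$, let

$$\mathcal L(x)(\xi)=x(\xi)-y(\xi)-0.3\pi\int_0^1\cos\big(2\pi(\xi-\sigma)\big)\,\chi(x(\sigma))\,d\sigma,$$

where $\|y\|=0.36$, $\chi(0)=0$ and $\chi'(u)=\max\{0,\min\{u/0.36,1\}\}$. Take $x_0=0$, so that $\mathcal L'(x_0)=I$ and $s=0.36$.

At points a distance $r$ apart, the derivatives of $\mathcal L$ differ by at most $0.6\min\{r/0.36,1\}$. Equality holds for the constant functions $0$ and $0.36$. Hence $M_0=M=1$ for $p=1/2$, and $M_0=M=5/3$ for $p=1$. Neither pair of constants, together with $s$, can guarantee convergence. Indeed, the scalar functions

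$$0.36-u+\tfrac23\max\{u,0\}^{3/2}\qquad\text{and}\qquad0.36-u+\tfrac56u^2$$

have the same respective data at $u=0$, and have no zeros.

On the other hand, the remainders of $\chi$ over distances at most $r$ lie in $[0,\chi(r)]$. The positive and negative parts of the kernel each have integral $0.3$. Thus $\|R_{\mathcal L}\|\le0.3\chi(r)$. The quotient $\chi(r)/r^{3/2}$ is largest at $r=0.54$, which gives (T) with $p=1/2$ and $K=1/\sqrt6$. So $M/K=C_1$.

**Table 2.** Sequence (13) for Example 3.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $t_n$ | 0.3600 | 0.5070 | 0.5602 | 0.5735 | 0.5752 | 0.5753 | 0.5753 |

Table 2 shows that $t_4<0.58$ and $t_4-t_3<0.014$. As long as $t_{n+1}\le0.6$ and $t_{n+1}-t_n\le0.014$, formula (13) at least halves the increment. Hence $t_n<0.6$ for all $n$, and Theorem 4 proves that NM converges.

## 6. Conclusions

Averaging the Lipschitz condition as in (K8) never lowers the best constant. For every nonlinear majorant, the averaged condition on the whole space is strictly weaker, and formula (2) measures the difference exactly. Testing the average only in the direction of the step can gain more, by an amount that depends on the norm. Formula (3) gives this amount in Hilbert spaces, in $L^q$ spaces and in spaces that are not uniformly non-square, in dimension at least two. We have not determined $\omega_T$ in other spaces, or the best constants under (T) near the boundary of a given domain.
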